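\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\THB}{TH}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\tb}{\overline\vartheta}
\newcommand{\cv}{\chi_{\mathrm v}}
\newcommand{\Rent}{\mathcal R_{\mathrm{ent}}}
\newcommand{\Rpriv}{\mathcal R_{\mathrm{priv}}}
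\title{\Large\bfseries Privacy tests on overlapping receivers\\ and the Lov\'asz theta body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how well a family of overlapping receivers can share a secret key, or a maximally entangled state, with one sender. Each receiver holds a subset of the shares of a multipartite state, the shares have arbitrary finite dimensions, and $G$ is the graph that joins disjoint receivers. Suppose that receivers may declare failure and that undetected errors must be arbitrarily rare. We prove that, for every $G$ and every key size $M\ge2$, the success probabilities that can be approached form exactly the Lov\'asz theta body of $G$. Without a failure flag, the region of privacy-test acceptance probabilities converges to the same body as $M\to\infty$ with $G$ fixed. For entanglement tests, the region is within $M^{-1/2}$ of that body in every coordinate, uniformly in $G$. If $G$ is perfect or edge-transitive and has an edge, the optimal worst-case acceptance probability is $1/M+(1-1/M)/\vartheta(\overline G)$ for every $M$, with or without shields. For example, a qubit can be distributed among five parties on a ring so that each neighboring pair recovers it with probability arbitrarily close to $1/\sqrt5$, whereas a random choice among exact secret-sharing schemes gives $2/5$. The main ingredient is a code built from a discretized Gaussian Markov random field, which turns the orthogonality of vectors into the locality of decoders.
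\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Background and motivation}
Two separate receivers cannot both be maximally entangled with the same system, nor can both know a key that each keeps secret from the other. Receivers that overlap are less constrained. If a state is divided into shares and each receiver is a set of shares, then many receivers may be able to recover the same secret, because only one of them can decode at a time.

Overlapping receivers are the central device in recent strong converses. Kondra et al.~\cite{KBK} place copies of a decoder on exponentially many subsystems and bound the average of the resulting entanglement tests by means of their pairwise overlaps. Wilde~\cite{Wilde} extends the method to the privacy tests associated with private states~\cite{HHHO,WTB}. He proves that two such tests have overlap at most $L/M$, whatever their shields, where $M$ is the key size and $L$ is the dimension common to the two receivers. The averaging step was sharpened in Ref.~\cite{BTnorm}, and the private strong converse has since been proved for all finite-dimensional channels~\cite{BTblow,CHT}.

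The placement argument retains nothing about the tests except their pairwise overlaps. This raises a question about the placements themselves: \emph{which acceptance probabilities can a given family of placements attain, and is there any constraint beyond the pairwise one?}

Some cases are understood. For $k$ pairwise disjoint receivers, the best common entanglement fidelity is the cloning value $1/M+(1-1/M)/k$~\cite{Werner}, and Singh, Horodecki, Philip, and Wilde~\cite{SHPW} obtain the same value for privacy tests on $k$-extendible states. If every two receivers intersect, quantum secret sharing serves all of them perfectly~\cite{Gottesman,Smith}. Between these extremes, Ahmed and Smith~\cite{AS} introduced fractional extendibility, in which every set of shares of a fixed size is a receiver. Castro-Landolt, Ahmed, and Smith~\cite{CAS} use this notion and Kneser graphs to study the optimal fidelity of zero-capacity erasure channels. We claim no novelty for entanglement bounds on these threshold families.

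A small example shows what remains to be decided. Arrange five shares on a ring and let the receivers be the five neighboring pairs. A pairwise intersecting subfamily contains at most two receivers, so a random choice of an exact scheme serves a receiver with average probability at most $2/5$. For large $M$, the pairwise overlaps give only the upper bound $1/\sqrt5$. This number is familiar from zero-error communication~\cite{Lovasz} and contextuality~\cite{KCBS}. More generally, the expectations of abstract projections that are orthogonal along the edges of a graph fill its theta body~\cite{GLS,CSW}. Abstract projections do not supply a code, however. A decoder must act only on prescribed tensor factors, and it must output a secret. Constructions that realize a given commutation pattern on tensor factors~\cite{HFR} do not prescribe the expectation values either.

\subsection{Summary of results}
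We show that the whole theta body is approached by codes, for every placement family, provided that the share dimensions are unrestricted. Together with converse bounds, this gives three statements.

First, if receivers may declare failure, the region of success probabilities at vanishing undetected error is exactly the theta body, already for one secret bit or one qubit (Theorem~\ref{thm:herald}). Second, without a failure flag, the region of acceptance probabilities tends to the theta body as $L/M\to0$, where $L$ is the dimension of a system given to every receiver (Theorem~\ref{thm:region}). For entanglement tests, the convergence is uniform over all families. Third, for a class of graphs that includes the perfect and edge-transitive ones, the optimal worst-case acceptance probability is determined for all $L<M$ (Theorem~\ref{thm:worst}). For $L=1$ it is the cloning formula with a Lov\'asz number in place of the number of clones. The five pairs on the ring thus behave as $\sqrt5$ separate receivers.

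The code starts from unit vectors that are orthogonal whenever the corresponding receivers are disjoint. We use their Gram matrix as the inverse covariance of a Gaussian field with one coordinate per receiver, and we copy each coordinate into all shares of its receiver. The conditional law of that coordinate then involves only coordinates that the receiver can read. As a result, the receiver can extract its component of a linear excitation of the field by a local unitary.

Several elements of this construction have precedents. Zeros of an inverse covariance describe conditional independence in Gaussian graphical models~\cite{Lauritzen}. Coherent superpositions of Markov random fields appear in Ref.~\cite{VWPC}. Codes that exploit pairwise intersections, including continuous-variable codes, were designed for exact spacetime replication~\cite{HM,HNSS}. Spreading one excitation while leaving a vacuum fixed is a standard cloning device~\cite{NG}. To our knowledge, the attainability of the theta body by overlapping receivers is new.

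The results have three consequences. Random choices among exact schemes attain the whole region with a failure flag precisely when the graph is perfect, and they can fall short by an unbounded factor. The weighted Lov\'asz number is the limiting private fidelity of a channel with correlated erasures. Finally, the colorability criterion conjectured by Chien, Mukherjee, and Zhandry~\cite{CMZ} for exact secret sharing from several copies is not necessary once an arbitrarily small recovery error is allowed.

\subsection{Paper organization}
Section~\ref{sec:setup} defines the problem and states the theorems. The upper bounds are in Section~\ref{sec:converse}. Section~\ref{sec:field} constructs the field and its local decoders, and Section~\ref{sec:codes} assembles the codes and completes the proofs. Section~\ref{sec:consequences} derives the three consequences, and Section~\ref{sec:conclusion} lists what is left open.

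\section{Preliminaries and the main theorems}\label{sec:setup}
Every Hilbert space below has finite dimension. We write $\norm{\cdot}$ for the norm of a vector and for the operator norm, $F(\rho,\sigma)\coloneqq\norm{\sqrt\rho\sqrt\sigma}_1^2$ for the fidelity, and $[a]_+\coloneqq\max\{a,0\}$. Inequalities between vectors are coordinatewise, and $\succeq$ is the positive semidefinite order. The \emph{real Gram matrix} of vectors $(\xi_x)_x$ has entries $\operatorname{Re}\langle\xi_x|\xi_y\rangle$.

\subsection{Placements and tests}
Let $B_1,\dots,B_n$ be systems called shares, and put $\mathbf B\coloneqq B_1\cdots B_n$. A \emph{placement family} is a finite family $(J_x)_{x\in V}$ of nonempty subsets of $\{1,\dots,n\}$. Receiver $x$ holds $B_{J_x}\coloneqq\bigotimes_{j\in J_x}B_j$ and a common system $C$ of dimension $L$. The sender holds a key system $K$ of dimension $M$, with a fixed basis, and a shield $S$. Throughout,
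\begin{equation}
 1\le L<M,\qquad \kappa\coloneqq L/M .
\end{equation}
The case $L=1$ is that of no common system.

The \emph{disjointness graph} $G$ has vertex set $V$, with $x\sim y$ if and only if $J_x\cap J_y=\emptyset$. Its maximum degree is $\Delta$. Every finite simple graph is a disjointness graph: give each vertex a share of its own, and give each nonadjacent pair one further share.

Let $\ket\Phi\coloneqq M^{-1/2}\sum_m\ket{mm}_{K\widehat K}$. A \emph{privacy test} on $KS\widehat KT$ is a projection
\begin{equation}\label{eq:test}
 \Pi=U_{\mathrm{tw}}\bigl(\ket\Phi\!\bra\Phi\otimes I_{ST}\bigr)U_{\mathrm{tw}}^\dagger,
 \qquad
 U_{\mathrm{tw}}=\sum_{i,j=1}^M\ket{ij}\!\bra{ij}_{K\widehat K}\otimes U^{ij}_{ST},
\end{equation}
with each $U^{ij}$ unitary~\cite{WTB}. It is an \emph{entanglement test} if $U_{\mathrm{tw}}=I$.

A \emph{scheme} consists of one state on $KSC\mathbf B$ and, for each $x$, an isometric decoder $CB_{J_x}\to\widehat KT_x$ and a privacy test $\Pi_x$ on $KS\widehat KT_x$. The dimensions of the shares and shields may be chosen freely. Let $p_x$ be the probability that $\Pi_x$ accepts when receiver $x$ decodes. Define
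\begin{equation}
 \Rpriv\coloneqq\text{closure of }\bigl\{q\in[0,1]^V: q\le p\text{ for some scheme}\bigr\}.
\end{equation}
The region $\Rent\subseteq\Rpriv$ is defined in the same way with entanglement tests only. With $\mathbf1$ the all-ones vector, the optimal worst-case values are
\begin{equation}
 p^*_{\mathrm{priv}}\coloneqq\max\{s:s\mathbf 1\in\Rpriv\},\qquad
 p^*_{\mathrm{ent}}\coloneqq\max\{s:s\mathbf 1\in\Rent\}.
\end{equation}

In a \emph{heralded} scheme, each $T_x$ contains a flag qubit on which $\Pi_x$ acts trivially. The receiver measures the flag to declare success or failure. Let $s_x$ be the probability of declaring success, and let $\varepsilon_x$ be the probability that success is declared and the test rejects. A vector $q\in[0,1]^V$ is \emph{achievable with heralding} if, for every $\varepsilon>0$, some heralded scheme has $s_x\ge q_x-\varepsilon$ and $\varepsilon_x\le\varepsilon$ for all $x$.

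\subsection{The theta body}
An \emph{orthonormal representation} will mean a family of real unit vectors $(v_x)_{x\in V}$ with $\langle v_x,v_y\rangle=0$ whenever $x\sim y$. The theta body~\cite{GLS} is
\begin{equation}\label{eq:TH}
 \THB(G)\coloneqq\bigcup_{(v_x),\,e}\bigl\{q\in[0,1]^V: q_x\le\langle v_x,e\rangle^2\text{ for all }x\bigr\},
\end{equation}
where the union is over orthonormal representations and unit vectors $e$ in the same space. This set is compact and convex, and it is closed under decreasing coordinates within $[0,1]^V$. The Lov\'asz number $\tb\coloneqq\vartheta(\overline G)$ of the complement~\cite{Lovasz} and the weighted Lov\'asz number of $G$ are given by
\begin{equation}
 1/\tb=\max\{s:s\mathbf1\in\THB(G)\},\qquad
 \vartheta(G,w)=\max_{q\in\THB(G)}\sum_xw_xq_x .
\end{equation}
Both are values of semidefinite programs. We certify membership by the following standard criterion.

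\begin{lemma}[Matrix criterion]\label{lem:criterion}
Let $W\subseteq V$ and $a\in\R^W$. Let $X$ be a real symmetric matrix indexed by $W$ with positive diagonal, such that $X\succeq aa\tp$ and $X_{xy}=0$ whenever $x\sim y$. Then the vector equal to $a_x^2/X_{xx}$ on $W$ and to zero elsewhere belongs to $\THB(G)$.
\end{lemma}
\begin{proof}
The matrix $\left(\begin{smallmatrix}1&a\tp\\ a&X\end{smallmatrix}\right)$ is positive semidefinite, because its Schur complement is. It is therefore the Gram matrix of a unit vector $e$ and nonzero vectors indexed by $W$. Normalize the latter, and give each vertex outside $W$ a new orthogonal direction.
\end{proof}

If $G$ has an edge, its \emph{vector chromatic number} $\cv$ is the least real $k>1$ for which there are real unit vectors with $\langle z_x,z_y\rangle\le-1/(k-1)$ on every edge. With $\omega$ and $\chi$ the clique and chromatic numbers, $\omega(G)\le\cv\le\tb\le\chi(G)$~\cite{KMS}. Hence $\cv=\tb$ for perfect graphs.

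The equality also holds for edge-transitive graphs. Averaging an optimal Gram matrix over the automorphisms makes all inner products on edges equal to $-1/(\cv-1)$. For a unit vector $e$ orthogonal to every $z_x$, the vectors $v_x=(e+\sqrt{\cv-1}\,z_x)/\sqrt{\cv}$ then form an orthonormal representation with $\langle v_x,e\rangle^2=1/\cv$.

\subsection{Main results}
In each theorem the placement family is arbitrary, and the shares have unrestricted finite dimensions.

\begin{theorem}[Heralded region]\label{thm:herald}
Let $L=1$ and $M\ge2$. A vector is achievable with heralding if and only if it belongs to $\THB(G)$. The same is true if only entanglement tests are allowed.
\end{theorem}

\begin{theorem}[Acceptance region]\label{thm:region}
For all $1\le L<M$,
\begin{equation}\label{eq:region}
 \THB(G)\subseteq\Rent\subseteq\Rpriv\subseteq(1+\kappa\Delta)\THB(G).
\end{equation}
Moreover, every $p\in\Rent$ satisfies
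\begin{equation}\label{eq:uniform}
 \bigl([p_x-\sqrt\kappa\,]_+\bigr)_{x\in V}\in\THB(G).
\end{equation}
Thus both regions converge to $\THB(G)$ as $\kappa\to0$ with $G$ fixed, and for $\Rent$ the convergence in the maximum norm is uniform in $G$.
\end{theorem}

\begin{theorem}[Worst-case acceptance]\label{thm:worst}
Suppose that $G$ has an edge. For all $1\le L<M$,
\begin{equation}\label{eq:worst}
 \kappa+\frac{1-\kappa}{\tb}\le p^*_{\mathrm{ent}}\le p^*_{\mathrm{priv}}\le\kappa+\frac{1-\kappa}{\cv}.
\end{equation}
All four quantities coincide when $\cv=\tb$, and in particular when $G$ is perfect or edge-transitive.
\end{theorem}

For the ring $J_x=\{x,x+1\}$ with $x\in\mathbb Z_5$, the graph $G$ is a five-cycle and $\tb=\sqrt5$~\cite{Lovasz}. With $L=1$, the optimal common heralded success probability is $1/\sqrt5$. The optimal common acceptance probability for one secret bit is $\frac12+\frac1{2\sqrt5}\approx0.7236$.

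\section{Converse bounds from pairwise overlaps}\label{sec:converse}
This section proves the upper bounds. Those that allow shields use only the overlap lemma of Ref.~\cite{Wilde}. The graph-independent bound~\eqref{eq:uniform} needs an identity that is specific to entanglement tests.

\subsection{Decoded projections}
Fix a scheme. As in Ref.~\cite[Sec.~3.2]{Wilde}, give receiver $x$ its own auxiliary system $A_x$ in a pure state and, after enlarging $T_x$, extend its decoder to a unitary $D_x\colon CB_{J_x}A_x\to\widehat KT_x$. Put $P_x\coloneqq D_x^\dagger\Pi_xD_x$, with identities on all other systems. Let $\ket\psi$ purify the state of the scheme together with all auxiliary systems. Then $P_x$ is a projection and $p_x=\norm{P_x\psi}^2$.

\begin{lemma}[Overlap bound; Ref.~\cite{Wilde}, Lemma~3.2]\label{lem:overlap}
Let $P$ and $P'$ be decoded size-$M$ privacy tests with the same sender systems, the same basis of $K$, and separate auxiliary systems. If their receiver inputs have a common subsystem of dimension $L$ and are otherwise disjoint, then $\norm{PP'}\le L/M$.
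\end{lemma}

In our notation, $\norm{P_xP_y}\le\kappa$ whenever $x\sim y$. We also use the following consequence of Cauchy--Schwarz. If the numbers $a_x=\langle\psi|\xi_x\rangle$ are real, then the real Gram matrix $X$ of $(\xi_x)_x$ satisfies $X\succeq aa\tp$.

\subsection{Bounds with arbitrary shields}

\begin{proposition}\label{prop:private}
Every scheme satisfies $p\in(1+\kappa\Delta)\THB(G)$. If $G$ has an edge, it also satisfies $\min_xp_x\le\kappa+(1-\kappa)/\cv$.
\end{proposition}
\begin{proof}
On $W\coloneqq\{x:p_x>0\}$, define unit vectors $\xi_x\coloneqq P_x\psi/\sqrt{p_x}$. They satisfy
\begin{equation}\label{eq:xi}
 a_x\coloneqq\langle\psi|\xi_x\rangle=\sqrt{p_x},\qquad
 |\langle\xi_x|\xi_y\rangle|\le\kappa\quad\text{for }x\sim y.
\end{equation}
Let $\Gamma$ be their real Gram matrix. Let $\Gamma'$ agree with $\Gamma$ on edges and vanish elsewhere. The absolute row sums of this symmetric matrix give $\norm{\Gamma'}\le\kappa\Delta$. Therefore
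\begin{equation}
 X\coloneqq\Gamma-\Gamma'+\kappa\Delta I\succeq\Gamma\succeq aa\tp .
\end{equation}
The matrix $X$ vanishes on edges and has diagonal $1+\kappa\Delta$. Lemma~\ref{lem:criterion} proves the first claim.

For the second claim, put $s\coloneqq\min_xp_x$. We may assume that $s>\kappa$. The vectors $z_x\coloneqq\xi_x-a_x\psi$ have squared norm $1-p_x\le1-s$. By~\eqref{eq:xi},
\begin{equation}
 \operatorname{Re}\langle z_x|z_y\rangle\le\kappa-\sqrt{p_xp_y}\le-(s-\kappa)\qquad\text{for }x\sim y.
\end{equation}
In particular, $z_x\ne0$ at every nonisolated vertex, and $s<1$. After normalization, the real inner products on edges are at most $-(s-\kappa)/(1-s)$. Hence $\cv\le1+(1-s)/(s-\kappa)=(1-\kappa)/(s-\kappa)$, as required.
\end{proof}

\begin{proposition}\label{prop:herald}
If $L=1$ and $q$ is achievable with heralding, then $q\in\THB(G)$.
\end{proposition}
\begin{proof}
Take a heralded scheme with $s_x\ge q_x-\varepsilon$ and $\varepsilon_x\le\varepsilon$. Let $H_x$ be the projection onto the success flag, pulled back through $D_x$. It acts only on $B_{J_x}A_x$, and
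\begin{equation}
 s_x=\norm{H_x\psi}^2,\qquad \varepsilon_x=\norm{(I-P_x)H_x\psi}^2 .
\end{equation}
Let $x\sim y$ and put $\xi\coloneqq H_xH_y\psi$. The projection $H_y$ commutes with $H_x$ and $P_x$, since it acts on other systems. Thus $\norm{(I-P_x)\xi}\le\sqrt\varepsilon$, and by symmetry $\norm{(I-P_y)\xi}\le\sqrt\varepsilon$. The decomposition
\begin{equation}
 \xi=(I-P_x)\xi+P_x(I-P_y)\xi+P_xP_y\xi
\end{equation}
and Lemma~\ref{lem:overlap} give $\norm\xi\le2\sqrt\varepsilon+\norm\xi/M$. Since $M\ge2$, we obtain $\langle H_x\psi|H_y\psi\rangle=\norm\xi^2\le16\varepsilon$.

The real Gram matrix $X$ of $(H_x\psi)_x$ therefore has entries in $[0,16\varepsilon]$ on edges. It also has $X_{xx}=s_x$ and $X\succeq ss\tp$. Let $\varepsilon\to0$ along a sequence for which $s$ and $X$ converge. Lemma~\ref{lem:criterion}, applied on the support of the limiting vector $s$, gives $s\in\THB(G)$. Since $q\le s$, the claim follows.
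\end{proof}

\subsection{A graph-independent bound for entanglement tests}
The factor $\Delta$ above comes from estimating each edge separately. For entanglement tests, the overlaps on all edges can be expressed through one family of short vectors.

\begin{proposition}\label{prop:uniform}
Every scheme with entanglement tests satisfies~\eqref{eq:uniform}.
\end{proposition}
\begin{proof}
\emph{Step 1: factor the overlaps.}
Let $i,j,k$ range over an orthonormal basis of $KC$, and write
\begin{equation}
 P_x=\sum_{i,j}\ket i\!\bra j\otimes P^x_{ij},\qquad \ket\psi=\sum_k\ket k\otimes\ket{\psi_k}.
\end{equation}
There is no twisting, so $P^x_{ij}$ acts only on $B_{J_x}A_x$. Blocks belonging to adjacent vertices therefore commute. Define
\begin{equation}
 \ket{\eta_x}\coloneqq\sum_{i,j,k}\ket{i,j,k}\otimes P^x_{ij}\ket{\psi_k},
\end{equation}
and let $\mathbb F$ exchange the first and third labels. For $x\sim y$,
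\begin{equation}\label{eq:factor}
 \bra\psi P_xP_y\ket\psi
 =\sum_{i,j,k}\bra{\psi_i}P^y_{jk}P^x_{ij}\ket{\psi_k}
 =\sum_{i,j,k}\bigl\langle P^y_{kj}\psi_i\big|P^x_{ij}\psi_k\bigr\rangle
 =\bra{\eta_y}\mathbb F\ket{\eta_x}.
\end{equation}
Since $\Tr_K\ket\Phi\!\bra\Phi=I/M$, we have
\begin{equation}
 \sum_{i,j}(P^x_{ij})^\dagger P^x_{ij}=\Tr_{KC}[P_x^2]=\Tr_{KC}[P_x]=\kappa I,
\end{equation}
and so $\norm{\eta_x}^2=\kappa$. Let $X$ be the real Gram matrix of $(P_x\psi)_x$, and let $Y^\pm$ be those of the vectors $\frac12(I\pm\mathbb F)\eta_x$. Then $X\succeq pp\tp$, $X_{xx}=p_x$, and
\begin{equation}\label{eq:Y}
 Y^+_{xx}+Y^-_{xx}=\kappa,\qquad X_{xy}=Y^+_{xy}-Y^-_{xy}\quad\text{for }x\sim y.
\end{equation}

\emph{Step 2: remove the entries on edges.}
Restrict all matrices to $W\coloneqq\{x:p_x>\sqrt\kappa\}$, and set
\begin{equation}
 Z\coloneqq X-pp\tp+Y^-,\qquad R_{xy}\coloneqq\frac{Y^+_{xy}}{p_xp_y},\qquad
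 X'_{xy}\coloneqq p_xp_y+\frac{Z_{xy}}{1-R_{xy}}.
\end{equation}
Both $Z$ and $R$ are positive semidefinite. Since $R_{xx}\le\kappa/p_x^2<1$, every entry of $R$ has modulus less than one. Expanding $(1-R_{xy})^{-1}$ as a geometric series and applying the Schur product theorem to each term gives $X'\succeq pp\tp$. On an edge,~\eqref{eq:Y} gives $Z_{xy}=-p_xp_y(1-R_{xy})$, so $X'_{xy}=0$. On the diagonal,
\begin{equation}
 \frac{p_x^2}{X'_{xx}}=\frac{p_x^2-Y^+_{xx}}{p_x+Y^-_{xx}-Y^+_{xx}}
 \ge\frac{p_x^2-\kappa}{p_x+\sqrt\kappa}=p_x-\sqrt\kappa .
\end{equation}
Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\section{From orthogonal vectors to local decoders}\label{sec:field}
An orthonormal representation suggests an optical picture. A particle is prepared in the mode $e$, and receiver $x$ finds it in the mode $v_x$ with probability $\langle v_x,e\rangle^2$. The difficulty is that these modes are not tensor factors that can be distributed as shares. This section reproduces the picture, to any accuracy, on shares with the prescribed intersections.

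\subsection{A finite Markov random field}
Let $\Lambda$ be a finite set and $\mu$ a strictly positive probability distribution on $\Lambda^V$. For $t\in\Lambda^V$, let $t_{-x}$ denote all coordinates other than $t_x$, and let $\E_x$ be conditional expectation given $t_{-x}$. Norms of functions are taken in $L^2(\mu)$. Call a function \emph{$x$-local} if it does not depend on any $t_y$ with $y\sim x$.

\begin{lemma}[Field construction]\label{lem:field}
Let $(v_x)_x$ be an orthonormal representation that spans $\R^r$, and let $\epsilon>0$. There are $\Lambda$ and $\mu$ as above, real functions $(f_x)_x$, and a linear isometry $u\mapsto g_u$ from $\R^r$ into the real functions of mean zero, such that for every $x$:
\begin{enumerate}[label=(\roman*)]
\item the conditional probability $\mu(t_x|t_{-x})$ and the function $f_x$ are $x$-local;
\item $\E_xf_x=0$ and $\E_xf_x^2=1$;
\item $\norm{g_u-\E_xg_u-\langle v_x,u\rangle f_x}\le\epsilon$ for every unit vector $u\in\R^r$.
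\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: define the field.}
Let $N$ be the $r\times|V|$ matrix with columns $v_x$. For $\delta>0$ and a positive integer $\ell$, set
\begin{equation}
 \Gamma\coloneqq N\tp N+\delta I,\qquad
 \Lambda\coloneqq\{j/\ell:j\in\mathbb Z,\ |j|\le\ell^2\},\qquad
 \mu(t)\propto\exp\bigl(-\tfrac12t\tp\Gamma t\bigr).
\end{equation}
Then
\begin{equation}\label{eq:conditional}
 \mu(t_x|t_{-x})\propto\exp\bigl(-\tfrac12(1+\delta)t_x^2-b_xt_x\bigr),\qquad
 b_x\coloneqq\sum_{y\ne x}\langle v_x,v_y\rangle t_y .
\end{equation}
The function $b_x$ is $x$-local, because adjacent vertices have orthogonal vectors. Let $\sigma_x>0$ be the conditional standard deviation of $t_x$ given $t_{-x}$, and put
\begin{equation}
 f_x\coloneqq(t_x-\E_xt_x)/\sigma_x .
\end{equation}
Both $\E_xt_x$ and $\sigma_x$ are functions of $b_x$. This proves (i) and (ii) for all $\delta$ and $\ell$.

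\emph{Step 2: compare with the Gaussian.}
Fix $\delta$ and let $\ell\to\infty$. The $\mu$-expectation of a polynomial is a ratio of two Riemann sums. Since $\Gamma\succeq\delta I$, dominated convergence shows that it tends to the expectation under the centered Gaussian with covariance $\Gamma^{-1}$. In particular, the covariance $\Sigma$ of the random vector $Nt$ satisfies
\begin{equation}\label{eq:Sigma}
 \lim_{\ell\to\infty}\Sigma=N\Gamma^{-1}N\tp=NN\tp(NN\tp+\delta I)^{-1}.
\end{equation}
The right side tends to $I$ as $\delta\to0$, because $N$ has rank $r$.

The same argument in one variable applies to~\eqref{eq:conditional} along any convergent sequence of values of $b_x$. Thus $\sigma_x\to(1+\delta)^{-1/2}$ uniformly for $b_x$ in a bounded interval. Since $\E b_x^2$ stays bounded, Chebyshev's inequality gives
\begin{equation}
 \liminf_{\ell\to\infty}\E\sigma_x\ge(1+\delta)^{-1/2}.
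\end{equation}
The conditional mean minimizes the conditional mean-square error, so
\begin{equation}
 \E\sigma_x^2\le\E\Bigl[\Bigl(t_x+\frac{b_x}{1+\delta}\Bigr)^2\Bigr]
 =\frac{\E[(\Gamma t)_x^2]}{(1+\delta)^2}
 \longrightarrow\frac{\Gamma_{xx}}{(1+\delta)^2}=\frac1{1+\delta}.
\end{equation}
Expanding $\E(\sigma_x-1)^2$ and using these two estimates yields
\begin{equation}\label{eq:sigma}
 \limsup_{\ell\to\infty}\norm{\sigma_x-1}\le1-(1+\delta)^{-1/2}.
\end{equation}

\emph{Step 3: define the linear functions.}
The matrix $\Sigma$ is invertible, since $\mu$ has full support and $N$ has rank $r$. Put $g_u(t)\coloneqq\langle\Sigma^{-1/2}u,Nt\rangle$. This function has mean zero because $\mu(t)=\mu(-t)$, and $\E[g_ug_{u'}]=\langle u,u'\rangle$. The operator $I-\E_x$ annihilates every coordinate other than $t_x$. Hence
\begin{equation}
 g_u-\E_xg_u=\langle v_x,\Sigma^{-1/2}u\rangle\,\sigma_xf_x .
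\end{equation}
By (ii), $\norm{f_x}=1$ and $\norm{(\sigma_x-1)f_x}=\norm{\sigma_x-1}$. The norm in (iii) is therefore at most
\begin{equation}
 \norm{\Sigma^{-1/2}}\,\norm{\sigma_x-1}+\norm{\Sigma^{-1/2}-I}.
\end{equation}
By~\eqref{eq:Sigma} and~\eqref{eq:sigma}, this is at most $\epsilon$ for every $x$ if we first choose $\delta$ small and then $\ell$ large.
\end{proof}

\subsection{Extracting an excitation locally}
We now store the field coherently in the shares. The constant function plays the role of the vacuum, and $g_u$ that of a particle in the mode $u$.

\begin{proposition}[Local extraction]\label{prop:extract}
Let $(v_x)_x$ be an orthonormal representation that spans $\R^r$, and let $\epsilon>0$. There are finite-dimensional shares, a unit vector $\ket\Omega\in\mathbf B$, and an inner-product-preserving linear map $u\mapsto\ket{g_u}$ from $\R^r$ into the orthogonal complement of $\ket\Omega$, with the following property.

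For each $x$ there are a unitary $U_x$ on $B_{J_x}$, a tensor factor $Q_x$ of $B_{J_x}$ with orthonormal vectors $\ket0,\ket1$, and a unit vector $\ket{\omega_x}$ on all remaining factors of $\mathbf B$, such that
\begin{gather}
 U_x\ket\Omega=\ket0_{Q_x}\ket{\omega_x},\label{eq:vacuum}\\
 \bigl\|U_x\ket{g_u}-\langle v_x,u\rangle\ket1_{Q_x}\ket{\omega_x}-\ket0_{Q_x}\ket{\lambda_{x,u}}\bigr\|\le\epsilon\label{eq:particle}
\end{gather}
for every unit vector $u$ and some vector $\ket{\lambda_{x,u}}$.
\end{proposition}
\begin{proof}
Take the field of Lemma~\ref{lem:field}. Let share $B_j$ contain one register $\mathbb C^\Lambda$ for each $y$ with $j\in J_y$. For a function $h$ on $\Lambda^V$, define
\begin{equation}\label{eq:encode}
 \ket h\coloneqq\sum_{t\in\Lambda^V}\sqrt{\mu(t)}\,h(t)\bigotimes_{y\in V}\bigotimes_{j\in J_y}\ket{t_y}_{(j,y)} .
\end{equation}
Every $J_y$ is nonempty, so $h\mapsto\ket h$ is an isometry on $L^2(\mu)$. Let $\ket\Omega$ be the image of the constant function one. It is orthogonal to each $\ket{g_u}$, since $g_u$ has mean zero.

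Receiver $x$ holds every copy of $t_x$. It also holds at least one copy of $t_y$ for each $y\ne x$ not adjacent to $x$, because $J_x\cap J_y\ne\emptyset$. Let $Q_x$ be one of the registers containing $t_x$. The unitary $U_x$ first resets the other copies of $t_x$ to a fixed symbol, controlled on $Q_x$. It then applies to $Q_x$ a controlled unitary satisfying
\begin{equation}\label{eq:controlled}
 \sum_{t_x}\sqrt{\mu(t_x|t_{-x})}\,\ket{t_x}\longmapsto\ket0,\qquad
 \sum_{t_x}\sqrt{\mu(t_x|t_{-x})}\,f_x(t)\ket{t_x}\longmapsto\ket1 .
\end{equation}
The two input vectors are orthonormal by Lemma~\ref{lem:field}(ii). By part (i), they depend only on coordinates of which the receiver holds a copy. Thus $U_x$ acts on $B_{J_x}$ alone.

Suppose that $h$ does not depend on $t_x$. Writing $\mu(t)=\mu(t_{-x})\mu(t_x|t_{-x})$ in~\eqref{eq:encode} gives
\begin{equation}
 U_x\ket h=\ket0\ket{\widetilde h},\qquad U_x\ket{f_xh}=\ket1\ket{\widetilde h}.
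\end{equation}
Here $\ket{\widetilde h}$ consists of the reset registers and the vector $\sum_{t_{-x}}\sqrt{\mu(t_{-x})}\,h(t_{-x})\bigotimes_{y\ne x}\ket{t_y}^{\otimes|J_y|}$. The choice $h=1$ defines $\ket{\omega_x}$, proves~\eqref{eq:vacuum}, and gives $U_x\ket{f_x}=\ket1\ket{\omega_x}$. The choice $h=\E_xg_u$ defines $\ket{\lambda_{x,u}}$. Now~\eqref{eq:particle} is the image of Lemma~\ref{lem:field}(iii) under the isometry $h\mapsto U_x\ket h$.
\end{proof}

The same vector $\ket{\omega_x}$ accompanies the vacuum in~\eqref{eq:vacuum} and the extracted excitation in~\eqref{eq:particle}. Up to the error $\epsilon$, a successful extraction leaves no record in any other register. This is what allows it to carry coherence and secrecy.

\section{The codes and the proofs of the main theorems}\label{sec:codes}
Fix $q\in\THB(G)$, and choose $(v_x)_x$ and $e$ as in~\eqref{eq:TH}. We may assume that the $v_x$ span the ambient space. Indeed, projecting $e$ onto their span and normalizing does not decrease any $\langle v_x,e\rangle^2$; if the projection vanishes, then $q=0$ and any unit vector in the span will do. After changing the signs of some $v_x$,
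\begin{equation}
 c_x\coloneqq\langle v_x,e\rangle\ge\sqrt{q_x}.
\end{equation}

Apply Proposition~\ref{prop:extract} with a small $\epsilon$. We call one copy of its registers a \emph{rail}. A code uses several rails, and share $j$ receives the $j$th part of each. Write $\ket{\mathrm{vac}}$ for the state with every rail in $\ket\Omega$, and $\ket{u;m}$ for the state with rail $m$ in $\ket{g_u}$ and the others in $\ket\Omega$. These vectors satisfy
\begin{equation}\label{eq:rails}
 \langle\mathrm{vac}|u;m\rangle=0,\qquad \langle u;m|u';m'\rangle=\delta_{mm'}\langle u,u'\rangle .
\end{equation}
Receiver $x$ always begins by applying $U_x$ to every rail. On its copies of $Q_x$, let $\ket{\mathbf0}$ be the all-zero vector, and let $\ket{\mathbf1_m}$ have a one on rail $m$ and zeros elsewhere.

\subsection{Heralded codes}

\begin{proof}[Proof of Theorem~\ref{thm:herald}]
Necessity is Proposition~\ref{prop:herald}. For sufficiency, use $M$ rails and the state
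\begin{equation}
 \frac1{\sqrt M}\sum_{m=1}^M\ket m_K\ket{e;m}.
\end{equation}
By~\eqref{eq:vacuum} and~\eqref{eq:particle}, the unitaries of receiver $x$ transform it into
\begin{equation}\label{eq:herald-output}
 c_x\Bigl(\frac1{\sqrt M}\sum_m\ket m_K\ket{\mathbf1_m}\Bigr)\ket{\omega_x}^{\otimes M}
 +\ket{\mathbf0}\ket{\mathrm{lost}}+\ket{\mathrm{err}}
\end{equation}
for some vectors $\ket{\mathrm{lost}}$ and $\ket{\mathrm{err}}$. The errors for different $m$ are orthogonal on $K$, so $\norm{\mathrm{err}}\le\epsilon$.

The receiver sets its flag to success on the span of the $\ket{\mathbf1_m}$ and to failure on the orthogonal complement. On success it maps $\ket{\mathbf1_m}$ to $\ket m_{\widehat K}$. The first term in~\eqref{eq:herald-output} is flagged as a success and passes the entanglement test, and the second is flagged as a failure. Hence $\sqrt{s_x}\ge c_x-\epsilon$ and $\varepsilon_x\le\epsilon^2$. Since $\epsilon$ is arbitrary, $q$ is achievable.
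\end{proof}

\subsection{Codes without a failure flag}
Without a flag, the vacuum is useful as well. We let it carry $L$ key values through the common system.

\begin{proof}[Proof of Theorems~\ref{thm:region} and~\ref{thm:worst}]
Propositions~\ref{prop:private} and~\ref{prop:uniform} give the upper bounds for individual schemes. They pass to the regions because $\THB(G)$ is closed and is preserved by decreasing coordinates.

For the lower bounds, use rails labeled $L+1,\dots,M$. Given $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, prepare
\begin{equation}\label{eq:code}
 \frac\alpha{\sqrt L}\sum_{m\le L}\ket m_K\ket m_C\ket{\mathrm{vac}}
 +\frac\beta{\sqrt{M-L}}\sum_{m>L}\ket m_K\ket1_C\ket{e;m}.
\end{equation}
On $C$ and the copies of $Q_x$, define the orthonormal vectors
\begin{equation}
 \ket{\widehat m}\coloneqq
 \begin{cases}\ket m_C\ket{\mathbf0},&m\le L,\\ \ket1_C\ket{\mathbf1_m},&m>L.\end{cases}
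\end{equation}
After applying $U_x$ to every rail, the receiver applies an isometry that sends $\ket{\widehat m}$ to $\ket m_{\widehat K}$ tensored with a fixed vector. The unit vector
\begin{equation}
 \frac1{\sqrt M}\sum_{m=1}^M\ket m_K\ket{\widehat m}\otimes\ket{\omega_x}^{\otimes(M-L)}
\end{equation}
then passes the entanglement test with certainty. By~\eqref{eq:vacuum} and~\eqref{eq:particle}, its inner product with the image of~\eqref{eq:code} under the rail unitaries is within $\epsilon$ of $\alpha\sqrt\kappa+\beta\sqrt{1-\kappa}\,c_x$. Therefore
\begin{equation}\label{eq:amplitude}
 \sqrt{p_x}\ge\alpha\sqrt\kappa+\beta\sqrt{(1-\kappa)q_x}-\epsilon\qquad\text{for every }x.
\end{equation}

With $(\alpha,\beta)=(\sqrt\kappa,\sqrt{1-\kappa})$, the right side is at least $\sqrt{q_x}-\epsilon$. Letting $\epsilon\to0$ proves $\THB(G)\subseteq\Rent$. Next take $q=\mathbf1/\tb$, and choose $(\alpha,\beta)$ proportional to $\bigl(\sqrt\kappa,\sqrt{(1-\kappa)/\tb}\bigr)$. The right side of~\eqref{eq:amplitude} becomes $\sqrt{\kappa+(1-\kappa)/\tb}-\epsilon$, which proves the lower bound in~\eqref{eq:worst}.
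\end{proof}

\begin{remark}[Private codes]\label{rem:operational}
The bounds also hold for the joint error criterion of Ref.~\cite{Wilde}. Let a uniform message $m$ be encoded in a state on $C\mathbf B$. Receiver $x$ measures to obtain $\widehat K$, and the eavesdropper's system $E$ consists of the shares outside $J_x$. For the resulting state $\rho^x$, define
\begin{equation}
 F_x\coloneqq\max_{\sigma_E}F\Bigl(\rho^x_{K\widehat KE},\ \frac1M\sum_m\ket{mm}\!\bra{mm}\otimes\sigma_E\Bigr).
\end{equation}
By Ref.~\cite[Lemma~3.1]{Wilde}, the coherent version of this code passes some privacy test with probability at least $F_x$. The coherent encoder does not depend on $x$, so $(F_x)_x\in\Rpriv$.

In the other direction, the marginal of~\eqref{eq:code} on $K$ is diagonal. A uniformly random cyclic shift of $K$ makes it maximally mixed. Record the shift in every share and let the receiver apply the same shift to $\widehat K$; this leaves $p_x$ unchanged. By Uhlmann's theorem, the decoded state on $K\widehat KE$ has fidelity $p_x$ with $\ket\Phi\!\bra\Phi\otimes\sigma_E$ for some $\sigma_E$. Measuring $K$ and $\widehat K$ gives a private code with $F_x\ge p_x$ for all $x$.
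\end{remark}

\section{Consequences}\label{sec:consequences}
There is no common system in this section, so $L=1$.

\subsection{Comparison with exact secret sharing}
The receivers in an independent set of $G$ intersect pairwise, and so an exact quantum secret-sharing scheme serves all of them~\cite[Theorem~8]{Gottesman}. A \emph{randomized exact scheme} draws an independent set, records it in every share, and serves its members, while the other receivers declare failure. The success vectors of such schemes form the polytope $\STAB(G)$, the convex hull of the indicator vectors of independent sets.

\begin{corollary}\label{cor:gap}
Randomized exact schemes attain every vector achievable with heralding if and only if $G$ is perfect. Moreover, for every rational $\gamma\in(0,1/2)$ there are $c>0$ and placement families with $|V|\to\infty$ for which $(1/2-\gamma)\mathbf1$ is achievable with heralding, while every randomized exact scheme has $\min_xs_x\le|V|^{-c}$.
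\end{corollary}
\begin{proof}
The equality $\THB(G)=\STAB(G)$ holds exactly for perfect graphs~\cite{GLS}. Theorem~\ref{thm:herald} gives the first claim.

For the second, choose a large $k$ for which $(1-\gamma)k$ is an even integer. Let $V=\{-1,1\}^k$, and join two strings when they agree in exactly $\gamma k$ positions. Frankl and R\"odl~\cite{FR} proved that every independent set in this graph has size at most $2^{(1-c)k}$, with $c>0$ depending only on $\gamma$. The average success probability of a randomized exact scheme is thus at most $|V|^{-c}$. Now put
\begin{equation}
 s\coloneqq\frac{1-2\gamma}{2-2\gamma},\qquad v_x\coloneqq\bigl(\sqrt s,\ \sqrt{(1-s)/k}\;x\bigr)\in\R^{1+k}.
\end{equation}
On an edge, $\langle v_x,v_y\rangle=s+(1-s)(2\gamma-1)=0$. Taking $e$ to be the first coordinate vector shows that $s\mathbf1\in\THB(G)$, and $s\ge1/2-\gamma$.
\end{proof}

\subsection{Channels with correlated erasures}
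Let $w$ be a probability distribution on $V$. Consider the channel that accepts $n$ systems of dimension $d$, draws $x$ according to $w$, and delivers the label $x$ and the systems in $J_x$. Its environment receives a copy of the label and the other systems. Let $F^*(M)$ be the supremum of the joint fidelity over $d$ and over private codes of size $M$ for one use of this channel.

\begin{corollary}\label{cor:erasure}
For every $M\ge2$,
\begin{equation}
 \vartheta(G,w)\le F^*(M)\le(1+\Delta/M)\,\vartheta(G,w).
\end{equation}
\end{corollary}
\begin{proof}
Dephasing the environment's label cannot decrease the optimized joint fidelity, and it has the same effect as letting the receiver read its own label first. We may therefore take both the actual and the ideal environment states to be block diagonal in $x$. If the ideal state gives the labels probabilities $\nu_x$, the best root fidelity is $\sum_x\sqrt{w_x\nu_xF_x}$. By Cauchy--Schwarz, the maximum of its square over $\nu$ is $\sum_xw_xF_x$. Apply Theorem~\ref{thm:region} and Remark~\ref{rem:operational}.
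\end{proof}

\subsection{Sharing from several copies}
Chien, Mukherjee, and Zhandry~\cite{CMZ} give the sender $k$ copies of an unknown pure state and require each receiver to recover one copy exactly. They show that $k$-colorability of $G$ is sufficient, prove that it is necessary for $k\le2$, and conjecture that it is always necessary. Using all of $\R^r$ in Proposition~\ref{prop:extract} gives a weaker sufficient condition for approximate recovery.

\begin{corollary}\label{cor:copies}
Suppose that $G$ has an orthonormal representation in $\R^k$. For every $M$ and $\varepsilon>0$, there is an encoding of $k$ copies of an unknown pure state $\varphi\in\mathbb C^M$ from which each receiver recovers $\varphi$ with fidelity at least $1-\varepsilon$. The state of any set of shares that contains no $J_x$ is independent of $\varphi$.
\end{corollary}
\begin{proof}
By discarding copies, we may assume that the $v_x$ span $\R^k$. Use $k$ blocks of $M$ rails, and within a block write $\ket{u;\varphi}\coloneqq\sum_m\varphi_m\ket{u;m}$. For an orthonormal basis $u_1,\dots,u_k$ of $\R^k$, encode by
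\begin{equation}
 \varphi^{(1)}\otimes\dots\otimes\varphi^{(k)}\longmapsto
 \frac1{\sqrt{k!}}\sum_{\pi}\sgn(\pi)\bigotimes_{i=1}^k\ket{u_{\pi(i)};\varphi^{(i)}},
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\dots,k\}$. This map is an isometry by~\eqref{eq:rails}. It is multilinear and alternating in the $u_i$, so changing the basis changes it only by a sign.

To analyze receiver $x$, we may therefore take $u_1=v_x$. Since $U_x\ket{g_{u_1}}$ is a unit vector,~\eqref{eq:particle} gives $1+\norm{\lambda_{x,u_1}}^2\le(1+\epsilon)^2$. Up to errors that vanish with $\epsilon$, uniformly in $\varphi$, the rail unitaries thus act as follows. They send $\ket{u_1;\varphi}$ to $\sum_m\varphi_m\ket{\mathbf1_m}\ket{\omega_x}^{\otimes M}$. For $i\ge2$, they send $\ket{u_i;\varphi}$ to a vector whose $Q_x$ registers are in $\ket{\mathbf0}$. On the input $\varphi^{\otimes k}$, every term then has exactly one block with nonzero $Q_x$ registers, and those registers hold $\varphi$. The receiver measures which block this is and outputs its content. For small $\epsilon$, the fidelity is at least $1-\varepsilon$.

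For secrecy, first apply the same random unitary to all $k$ copies. Draw it from a finitely supported distribution with the same $k$-fold twirl as the Haar measure; such a distribution exists by Carath\'eodory's theorem. For each $x$, split the label of the unitary into independent additive classical shares among $J_x$. Every receiver can undo the unitary. A set containing no $J_x$ learns nothing about the label, so it sees an encoding of the twirled input, which does not depend on $\varphi$.
\end{proof}

The orthogonality graph of a Kochen--Specker set in $\R^3$~\cite{KS} is not $3$-colorable, since a color class would contain no orthogonal pair and exactly one vector of every orthogonal triple. For this graph, three copies nevertheless suffice with arbitrarily small error. Corollary~\ref{cor:copies} does not decide the conjecture of Ref.~\cite{CMZ}, which concerns zero error. It shows that the conjectured criterion does not extend to vanishing error.

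\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}
For shares of unrestricted dimension, the pairwise overlap of privacy tests accounts for all limitations on a placement family in two regimes: heralded recovery at any key size without a common system, and unheralded recovery in the limit of large keys. In both, the attainable region is the theta body of the disjointness graph, and shields give no advantage. For perfect and edge-transitive graphs, the overlap bound also gives the exact worst-case value at every finite key size. The codes rest on the fact that a zero in a Gram matrix becomes a conditional independence in a Gaussian field.

\subsection{Future directions}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Finite key size.} When $\cv<\tb$, Theorem~\ref{thm:worst} leaves an interval. We do not know the exact value for such graphs, or whether shields can increase it.
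\item \emph{Uniformity with shields.} Identity~\eqref{eq:factor} uses commuting blocks, and twisting on a common sender shield destroys this commutation. It remains open whether $\Rpriv$ converges to the theta body uniformly in $G$.
\item \emph{Share dimensions.} Our codes use a number of qubits proportional to $M$. They do not address the tightness of Ref.~\cite[Proposition~4.3]{Wilde}, which exploits the bounded dimension of each share. Can points outside $\STAB(G)$ be approached for large $M$ with $O(\log M)$ qubits per share?
\item \emph{Zero error.} The optimal values are obtained as limits. We have not shown that any finite-dimensional scheme attains $1/\sqrt5$ on the ring with no undetected error.
\end{enumerate}

\end{document}
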